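\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\tp}{^{\top}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\wl}{\underline{\omega}}
\newcommand{\wu}{\overline{\omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A Short Stability Proof for Robust Distributed Kalman Filtering
with Event-Triggered Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the robust distributed Kalman filter with event-triggered
communication of Ghion and Zorzi. Their main theorem states that its error is
bounded in mean square under the least favorable model, provided that the
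tolerance is small, the transition matrix is invertible, the system is
collectively observable and the network is strongly connected. We give a short,
self-contained proof under the same assumptions. It uses neither the convergence
of Riccati recursions nor a Perron--Frobenius Lyapunov function. For a network
with $N$ nodes, it also lowers the asymptotic bound by a factor of at least
$2N^2$.
\end{abstract}

\begin{IEEEkeywords}
Robust Kalman filtering, sensor networks, event-triggered communication, least
favorable model, mean-square stability.
\end{IEEEkeywords}

\section{Introduction}
A sensor network that tracks a dynamical system has to cope with two
limitations: messages are expensive, and the model stored in the nodes is
inexact. Battistelli, Chisci and Selvi \cite{BCS} dealt with the first one by
letting a node of the consensus filter \cite{BC} stay silent whenever its
neighbors can predict its data well enough. Levy and Nikoukhah \cite{LN} dealt
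with the second one, for a centralized filter, through a minimax game in which
nature picks the model from a Kullback--Leibler ball. The radius of the ball is
called the tolerance, and nature's choice is called the least favorable model.

Ghion and Zorzi \cite{GZ} combined the two schemes. They showed that the error of
every node is bounded in mean square under the least favorable model if the
tolerance is small, the transition matrix is invertible, the system is
collectively observable and the network is strongly connected
\cite[Theorem 4.1]{GZ}. For filters of this family, stability can often be
obtained by showing that the computed covariance dominates the true one, see e.g.
\cite{HCSY}. That argument does not apply directly here, because the actual noise
is colored and the computed matrices depend on the data.

The proof in \cite{GZ} has three parts. First, the least favorable noise is shown
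to have bounded variance. This is deduced from the asymptotic theory in
\cite{ZL15,ZL18}, namely the convergence of a forward Riccati-like recursion, the
convergence of an indefinite backward one, and the stability of the limiting
closed loop. Second, the information matrices are bounded as in \cite{BC,BCS}.
Third, following \cite{BCS}, the errors are gathered into a Lyapunov function
weighted by the Perron vector of the consensus matrix, and the disturbances are
replaced by auxiliary worst-case vectors.

In this paper we replace the first and the third part by elementary arguments.
\begin{itemize}
\item We treat the whole least favorable noise sequence as a single vector. Given
the initial state, it is Gaussian with inverse covariance $I-M\tp M$, where $M$
maps the noise to the scaled errors of the centralized filter. That filter is a
network with one node, so the contraction estimate which is needed for the
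network anyway gives $\|M\|^2\leq 1/2$ for a small tolerance. No recursion has to
converge.
\item We follow only the largest weighted root-mean-square error in the network.
Fusion increases it by at most the triggering threshold, and the rest of a filter
cycle contracts it, up to noise. The theorem then follows from a scalar
recursion.
\end{itemize}
The remaining ingredients are known, and we prove them in full. The propagation
of observability along the graph and the one-step inequalities in the information
norm are due to \cite{BC,BCS}, and were adapted to the robust filter in
\cite{GZ}. The density of the noise is obtained by reading the construction of
\cite{LN} backwards. The link between exponential-quadratic weights and $\ell^2$
gains is classical in risk-sensitive control \cite{GD,Wh}, and maxima over the
nodes are a familiar tool in consensus theory, see e.g. \cite{Mo}.

Section \ref{sec:form} describes the nominal and the least favorable model, and
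Section \ref{sec:algo} recalls the algorithm. Section \ref{sec:stab} contains the
proof. Section \ref{sec:loc} treats local tolerances and Section \ref{sec:concl}
concludes. Two short lemmas are proved in the Appendix.

{\em Notation}. Symmetric matrices are compared in the semidefinite order, and
$\sigma_{min}$, $\sigma_{max}$ are their extreme eigenvalues. We write
$\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\|z\|_W^2:=z\tp Wz$, and $\col$ for vertical stacking. For $b\geq0$ we set
$\lambda_b:=(1+\sqrt{2b})^2$.

\section{Problem formulation}\label{sec:form}
The network has nodes $\Nc=\{1,\ldots,N\}$, sensor nodes $\Sc\subseteq\Nc$ and
edges $\Ac$. An edge $(j,i)$ lets $j$ send data to $i$, and every node has a
self-loop. The state $x_t\in\mathbb R^n$ and the measurements obey
\begin{equation}\label{model}
x_{t+1}=Ax_t+Bw_t,\qquad y_t^i=C^ix_t+D^iv_t^i,\quad i\in\Sc,
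\end{equation}
where $Q:=BB\tp>0$ and $R^i:=D^i(D^i)\tp>0$. Stacking the sensors gives
$y_t=Cx_t+Dv_t$ with $D$ block diagonal. We set $R:=DD\tp$ and
$u_t:=\col(w_t,v_t)$. The initial state has mean $x_{0|-1}$ and covariance
$V_{0|-1}>0$. In the nominal model, $u_t$ is normalized Gaussian white noise
independent of $x_0$.

The centralized robust filter of \cite{LN} with tolerance $b$ starts from
$\Psi_0=V_{0|-1}^{-1}$ and reads
\begin{align}
&\Omega_t=\Psi_t+C\tp R^{-1}C,\qquad
\Omega_tx_{t|t}=\Psi_tx_{t|t-1}+C\tp R^{-1}y_t,\label{ccorr}\\
&x_{t+1|t}=Ax_{t|t},\qquad P_{t+1}=A\Omega_t^{-1}A\tp+Q,\qquad
\Psi_{t+1}=P_{t+1}^{-1}-\theta_tI.\label{cpred}
\end{align}
Here $\theta_t=\theta(P_{t+1},b)$, where $\theta(P,b)$ is the unique
$\theta\geq0$ such that
\begin{equation}\label{theta}
X:=(I-\theta P)^{-1}>0,\qquad \tr X-\log\det X-n=2b.
\end{equation}
The matrices of this filter are deterministic. Its errors $e_t:=x_t-x_{t|t}$ and
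$\varepsilon_t:=x_t-x_{t|t-1}$ satisfy
\begin{equation}\label{cerr}
\Omega_te_t=\Psi_t\varepsilon_t-C\tp R^{-1}Dv_t,\qquad
\varepsilon_{t+1}=Ae_t+Bw_t.
\end{equation}
Thus $\varepsilon_{t+1}=\bar A_t\varepsilon_t+\bar B_tu_t$, where
$\bar A_t:=A-G_tC$, $\bar B_t:=[\,B\;\;{-G_tD}\,]$ and
$G_t:=A\Omega_t^{-1}C\tp R^{-1}$.

The {\em least favorable model} on the horizon $0\leq t\leq T$, see
\cite[Section V]{LN} or \cite[eqs. (7)--(9)]{ZL18}, is (\ref{model}) with the
same law of $x_0$ and with the noise
\begin{equation}\label{lf}
u_t=H_t\varepsilon_t+K_t^{1/2}\eta_t.
\end{equation}
Here $\eta_t$ is normalized Gaussian white noise independent of $x_0$. The
covariance $K_t>0$ and the gain $H_t$ are computed backwards from $W_{T+1}=0$:
\begin{equation}\label{back}
\begin{aligned}
Z_t&=W_{t+1}+\theta_tI,& K_t&=(I-\bar B_t\tp Z_t\bar B_t)^{-1},\\
H_t&=K_t\bar B_t\tp Z_t\bar A_t,\quad& W_t&=\bar A_t\tp Z_t\bar A_t+H_t\tp K_t^{-1}H_t.
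\end{aligned}
\end{equation}
By the model with $T=\infty$ we mean any limit in distribution of these models as
$T\to\infty$. Our estimates will be uniform in $T$. Hence, in a limit
$t\to\infty$, the horizon may be infinite or may grow with $t$.

\section{Robust event-triggered strategy}\label{sec:algo}
We recall Algorithm 1 of \cite{GZ}, written in terms of estimates instead of
information vectors. Our $\Psi_t^i$, $\Omega_t^i$, $F_t^i$ are called
$\Psi^i_{t|t-1}$, $\Omega^i_{t|t}$, $\Omega^{i,F}_{t|t}$ there. Node $i$ starts
from a deterministic pair $(x^i_{0|-1},\Psi_0^i)$ with $\Psi_0^i>0$. Throughout,
terms containing $C^i$ are zero if $i\notin\Sc$.

\textbf{Correction.} Node $i$ computes
\begin{equation}\label{corr}
\Omega_t^i=\Psi_t^i+(C^i)\tp(R^i)^{-1}C^i,\qquad
\Omega_t^ix^i_{t|t}=\Psi_t^ix^i_{t|t-1}+(C^i)\tp(R^i)^{-1}y_t^i.
\end{equation}

\textbf{Information exchange.} Node $j$ and its out-neighbors all know a pair
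$(\bar x_t^j,\bar\Psi_t^j)$, obtained by robust prediction from the last message
of $j$. Fix $\alpha,\beta,\delta>0$. Node $j$ sends $(x^j_{t|t},\Omega_t^j)$
unless $t\geq1$ and
\begin{equation}\label{trig}
\|x^j_{t|t}-\bar x_t^j\|^2_{\Omega_t^j}\leq\alpha,\qquad
(1+\beta)^{-1}\Omega_t^j\leq\bar\Psi_t^j\leq(1+\delta)\Omega_t^j.
\end{equation}

\textbf{Information fusion.} Let $(x_t^{ij},\Omega_t^{ij})$ be
$(x^j_{t|t},\Omega_t^j)$ if $j=i$ or $j$ transmits at time $t$, and
$(\bar x_t^j,(1+\delta)^{-1}\bar\Psi_t^j)$ otherwise. Node $i$ computes
\begin{equation}\label{fus}
F_t^i=\sum_{j\in\Nc}\pi_{ij}\Omega_t^{ij},\qquad
F_t^ix_t^{i,F}=\sum_{j\in\Nc}\pi_{ij}\Omega_t^{ij}x_t^{ij},
\end{equation}
where $(\pi_{ij})_{j}$ is the uniform probability vector on
$\{j:(j,i)\in\Ac\}$. In particular, $\pi_{ij}\geq1/N$ for every edge $(j,i)$.

\textbf{Prediction.} Finally,
\begin{equation}\label{pred}
x^i_{t+1|t}=Ax_t^{i,F},\quad P^i_{t+1}=A(F_t^i)^{-1}A\tp+Q,\quad
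\Psi^i_{t+1}=(P^i_{t+1})^{-1}-\theta(P^i_{t+1},b)I.
\end{equation}

By induction, all these matrices are positive definite. The only consequence of
(\ref{trig}) that we need is that, whether or not $j$ transmits,
\begin{equation}\label{key}
\kappa\,\Omega_t^j\leq\Omega_t^{ij}\leq\Omega_t^j,\qquad
\|x^j_{t|t}-x_t^{ij}\|_{\Omega_t^j}\leq\sqrt\alpha,\qquad
\kappa:=\frac1{(1+\beta)(1+\delta)}.
\end{equation}
Notice that a single node holding all the sensors has $F_t=\Omega_t$ and runs
exactly the centralized recursion (\ref{ccorr})--(\ref{cpred}).

\section{Stability analysis}\label{sec:stab}
The assumptions are those of \cite{GZ}:
\begin{description}
\item[\textbf{A1}.] $b$ is small enough;
\item[\textbf{A2}.] $A$ is nonsingular;
\item[\textbf{A3}.] $(A,C)$ is an observable pair;
\item[\textbf{A4}.] the digraph $(\Nc,\Ac)$ is strongly connected.
\end{description}
We begin with a deterministic estimate. It will be used twice, once for the
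centralized filter and once for the network.

\begin{propo}\label{prop:bounds}
Assume \textbf{A2}--\textbf{A4}, and fix $\bar b\geq0$ and the matrices
$\Psi_0^i>0$. There are constants $0<\wl\leq\wu$ and $0<\gamma<1$ such that
\begin{equation}\label{bounds}
\wl I\leq\Omega_t^i\leq\wu I,\qquad A\tp\Psi^i_{t+1}A\leq\gamma^2F_t^i
\end{equation}
for all $i$ and $t$, all measurement sequences and all tolerances in
$[0,\bar b]$.
\end{propo}
\begin{IEEEproof}
Since $\Psi^i_{t+1}\leq(P^i_{t+1})^{-1}\leq Q^{-1}$, (\ref{corr}) gives the upper
bound $\wu$. By (\ref{key}), also $F_t^i\leq\wu I$. Let
$\Lambda:=A^{-1}QA^{-\top}>0$. From (\ref{pred}) and Lemma \ref{lem:theta},
\begin{equation}\label{sand}
\lambda_{\bar b}^{-1}\big((F_t^i)^{-1}+\Lambda\big)^{-1}\leq
A\tp\Psi^i_{t+1}A\leq\big((F_t^i)^{-1}+\Lambda\big)^{-1}.
\end{equation}
We have $\Lambda\leq\wu\,\sigma_{max}(\Lambda)(F_t^i)^{-1}$, and
$F_t^i\geq(\kappa/N)\Omega_t^j$ for every edge $(j,i)$. So the left inequality in
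(\ref{sand}) gives, for every edge,
\begin{equation}\label{edge}
A\tp\Omega^i_{t+1}A\geq\nu\,\Omega_t^j,\qquad
\nu:=\frac{\kappa}{N\lambda_{\bar b}(1+\wu\,\sigma_{max}(\Lambda))}.
\end{equation}
By \textbf{A4} and the self-loops, any $j$ is joined to any $i$ by a walk of any
length $k\geq N$. Iterating (\ref{edge}) along this walk, for $t\geq k$ we get
\[
(A^k)\tp\Omega_t^iA^k\geq\nu^k\Omega^j_{t-k}\geq\nu^k(C^j)\tp(R^j)^{-1}C^j.
\]
For $t\geq N+n$, we average the resulting lower bounds on $\Omega^i_t$ over
$j\in\Nc$ and $k=N+1,\ldots,N+n$:
\[
\Omega_t^i\geq\frac1{nN}\sum_{k=N+1}^{N+n}\nu^k(CA^{-k})\tp R^{-1}CA^{-k}.
\]
The right side is a fixed positive definite matrix. Indeed, if $z$ is in its
kernel, then $CA^{l}(A^{-N-n}z)=0$ for $l=0,\ldots,n-1$, and $z=0$ by
\textbf{A3}. For the finitely many $t<N+n$, iterating (\ref{edge}) along the
self-loop gives $\Omega_t^i\geq\nu^t(A^{-t})\tp\Psi_0^iA^{-t}>0$. This proves the
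existence of $\wl$.

Now (\ref{key}) gives $F_t^i\geq\kappa\wl I$, hence
$\Lambda\geq\kappa\wl\,\sigma_{min}(\Lambda)(F_t^i)^{-1}$. By the right
inequality in (\ref{sand}), we can take
$\gamma^2=(1+\kappa\wl\,\sigma_{min}(\Lambda))^{-1}$.
\end{IEEEproof}
\smallskip

Let $\gamma_0<1$ be the constant that Proposition \ref{prop:bounds} provides for
the centralized filter with $\bar b=1$. It depends neither on $b$ nor on $T$. We
make \textbf{A1} precise by requiring
\begin{equation}\label{small}
\lambda_b-1\leq(1-\gamma_0)^2/4.
\end{equation}
This holds for all sufficiently small $b$, and it implies $b<1$.

\begin{propo}\label{prop:noise}
Assume \textbf{A1}--\textbf{A3}. For every horizon $T\leq\infty$ and every time
$t$ in it, the least favorable noise satisfies $\Es[u_tu_t\tp]\leq3I$.
\end{propo}
\begin{IEEEproof}
By Fatou's lemma the bound passes to limits in distribution, so let $T<\infty$.
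Put $u:=\col(u_0,\ldots,u_T)$ and $\zeta:=\Psi_0^{1/2}\varepsilon_0$, so that
$\Es[\zeta\zeta\tp]=I$. Since (\ref{cerr}) is linear, there are deterministic
matrices $M_0$ and $M$ with
\[
\col\big(\sqrt{\theta_t}\,\varepsilon_{t+1},\ 0\leq t\leq T\big)=M_0\zeta+Mu.
\]

We first bound these matrices. Let $\zeta$ and $u$ be arbitrary vectors, and let
$s_t:=\|\varepsilon_t\|_{\Psi_t}$. Observe that $D\tp R^{-1}D\leq I$ and
$B\tp\Psi_{t+1}B\leq B\tp Q^{-1}B\leq I$. Lemma \ref{lem:cs}, applied to the
first equation in (\ref{cerr}), gives
$\|e_t\|^2_{\Omega_t}\leq s_t^2+\|v_t\|^2$. The second equation and
(\ref{bounds}) then give
\[
s_{t+1}\leq\gamma_0\|e_t\|_{\Omega_t}+\|w_t\|\leq\gamma_0s_t+\sqrt2\,\|u_t\|.
\]
By the triangle inequality, the Euclidean norm $r$ of $(s_1,\ldots,s_{T+1})$
satisfies $r\leq\gamma_0r+\|\zeta\|+\sqrt2\|u\|$. Moreover,
$\theta_tI\leq(\lambda_b-1)\Psi_{t+1}$ by Lemma \ref{lem:theta}. Using
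(\ref{small}), we obtain
\[
\|M_0\zeta+Mu\|\leq\sqrt{\lambda_b-1}\;r\leq\tfrac12\big(\|\zeta\|+\sqrt2\,\|u\|\big).
\]
Hence $\|M_0\|\leq1/2$ and $\|M\|^2\leq1/2$.

We next identify the law of $u$. Completing the square with (\ref{back}) gives
\[
\|u_t-H_t\varepsilon_t\|^2_{K_t^{-1}}
=\|u_t\|^2-\theta_t\|\varepsilon_{t+1}\|^2
+\|\varepsilon_t\|^2_{W_t}-\|\varepsilon_{t+1}\|^2_{W_{t+1}}.
\]
When we sum over $t$, the last two terms telescope to
$\|\varepsilon_0\|^2_{W_0}$, which does not depend on $u$. By (\ref{lf}), the
density of $u$ given $x_0$ is therefore proportional to
\[
\exp\big(-\tfrac12\|u\|^2+\tfrac12\|M_0\zeta+Mu\|^2\big).
\]
This is a Gaussian density with covariance $\Gamma:=(I-M\tp M)^{-1}\leq2I$ and
mean $\Gamma M\tp M_0\zeta$. Since $\|\Gamma M\tp M_0\|\leq1$, we conclude that
$\Es[uu\tp]\leq2I+I$.
\end{IEEEproof}
\smallskip

We turn to the network. As in \cite{GZ}, let $e_t^i:=x_t-x^i_{t|t}$ and
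\[
\xi_t^i:=A^{-1}\big[Bw_t-(\Psi^i_{t+1})^{-1}(C^i)\tp(R^i)^{-1}D^iv^i_{t+1}\big].
\]

\begin{teor}\label{main}
Assume \textbf{A1}--\textbf{A4}. Under the least favorable model,
$\Es[\|e_t^i\|^2]$ and $\Es[\|\xi_t^i\|^2]$ are bounded uniformly in $i$, $t$ and
the horizon. Moreover, let $\wl,\wu>0$, $\gamma\in(0,1)$ and $\rho_\xi\geq0$ be
any constants such that (\ref{bounds}) and $\Es[\|\xi_t^i\|^2]\leq\rho_\xi^2$
hold for all $i$ from some time $t_0$ on. Then, for every $i\in\Nc$,
\begin{equation}\label{final}
\limsup_{t\to\infty}\Es[\|e_t^i\|^2]\leq
\left(\frac{\gamma}{1-\gamma}\,
\frac{\sqrt{\wu}\,\rho_\xi+\sqrt\alpha}{\sqrt{\wl}}\right)^2.
\end{equation}
The same conclusions hold without \textbf{A1} if (\ref{model}) is driven by any
noise with $\sup_t\Es[\|u_t\|^2]<\infty$.
\end{teor}
\begin{IEEEproof}
We first check that such constants exist with $t_0=0$. Proposition
\ref{prop:bounds} provides $\wl$, $\wu$ and $\gamma$. By (\ref{sand}) and
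$F_t^i\geq\kappa\wl I$, the matrices $(\Psi^i_{t+1})^{-1}$ have a deterministic
uniform bound. So $\|\xi_t^i\|$ is at most a constant times
$\|u_t\|+\|u_{t+1}\|$, and Proposition \ref{prop:noise} provides $\rho_\xi$.
Define
\[
m_t:=\max_{i\in\Nc}\Big(\Es\big[\|e_t^i\|^2_{\Omega_t^i}\big]\Big)^{1/2}.
\]
By (\ref{corr}), $e_0^i$ is a fixed affine function of $(x_0,u_0)$. Hence $m_0$
is bounded uniformly in the horizon.

Let $f_t^i:=x_t-x_t^{i,F}$. By (\ref{fus}),
$F_t^if_t^i=\sum_j\pi_{ij}\Omega_t^{ij}(x_t-x_t^{ij})$. Lemma \ref{lem:cs} and
(\ref{key}) give
\begin{equation}\label{step1}
\|f_t^i\|^2_{F_t^i}\leq\sum_{j}\pi_{ij}\|x_t-x_t^{ij}\|^2_{\Omega_t^{ij}}
\leq\sum_j\pi_{ij}\big(\|e_t^j\|_{\Omega_t^j}+\sqrt\alpha\big)^2.
\end{equation}
By (\ref{model}), (\ref{corr}) and (\ref{pred}),
$\Omega^i_{t+1}e^i_{t+1}=\Psi^i_{t+1}A(f_t^i+\xi_t^i)$. For $t\geq t_0$, Lemma
\ref{lem:cs}, (\ref{bounds}) and $F_t^i\leq\wu I$ give
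\begin{equation}\label{step2}
\|e^i_{t+1}\|_{\Omega^i_{t+1}}\leq\|A(f_t^i+\xi_t^i)\|_{\Psi^i_{t+1}}
\leq\gamma\big(\|f_t^i\|_{F_t^i}+\sqrt{\wu}\,\|\xi_t^i\|\big).
\end{equation}
Both inequalities hold for every realization, so the dependence of the matrices
on the data is harmless. Since $\sum_j\pi_{ij}=1$, Minkowski's inequality turns
(\ref{step1}) into $\Es[\|f_t^i\|^2_{F_t^i}]\leq(m_t+\sqrt\alpha)^2$, and then
turns (\ref{step2}) into
\[
m_{t+1}\leq\gamma\big(m_t+\sqrt\alpha+\sqrt{\wu}\,\rho_\xi\big).
\]
Therefore, for $t\geq t_0$,
\[
\big(\wl\,\Es[\|e_t^i\|^2]\big)^{1/2}\leq m_t\leq\gamma^{t-t_0}m_{t_0}
+\frac\gamma{1-\gamma}\big(\sqrt{\wu}\,\rho_\xi+\sqrt\alpha\big).
\]
The case $t_0=0$ shows that $m_t$ and $\Es[\|e_t^i\|^2]$ are uniformly bounded.
For general $t_0$, letting $t\to\infty$ then gives (\ref{final}). Assumption
\textbf{A1} and the law of the noise were used only to bound $\Es[\|u_t\|^2]$,
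which proves the last claim.
\end{IEEEproof}
\smallskip

The bound stated in \cite[Theorem 4.1]{GZ} is
\[
\left(\frac{\sqrt2\gamma}{1-\gamma}\,
\frac{\sum_{i\in\Nc}\sqrt{p_i}\,(\sqrt{\wu}\,\rho_\xi+\sqrt\alpha)}
{\sqrt{\wl}\,\min_{i\in\Nc}\sqrt{p_i}}\right)^2,
\]
where $(p_i)$ is a positive left Perron vector of $(\pi_{ij})$. The constants
$\wl$, $\wu$, $\gamma$ are chosen there so as to satisfy (\ref{bounds}), and
$\rho_\xi^2$ serves as a bound on $\Es[\|\xi_t^i\|^2]$.\footnote{In two respects
we read that theorem as its proof does. Its ``$\lim$'' is an upper limit. Also,
$\rho_\xi^2$ is introduced in \cite{GZ} through the largest eigenvalue of a
covariance matrix, but it is used as a bound on the mean square. The latter
reading is necessary. Take $N=1$ and $A=B=C=D=V_{0|-1}=\Psi_0^1=I_n$. Then
$\wl=1$, $\wu=2$, $\gamma^2=1/2$ are admissible, and the covariance of $\xi_t^1$
has norm bounded independently of $n$. Yet $\Gamma\geq I$ and (\ref{cerr}) give
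$\Es[\|e_t^1\|^2]\geq n/4$.} Since $\sum_i\sqrt{p_i}\geq N\min_i\sqrt{p_i}$, this
expression is at least $2N^2$ times the right side of (\ref{final}). Thus Theorem
\ref{main} implies the theorem of \cite{GZ} with the same constants.

Condition (\ref{small}) is only sufficient, and we do not compare it with the
threshold implicit in \cite{GZ}. By its last claim, Theorem \ref{main} also
covers every other tolerance for which the least favorable noise has bounded
second moments.

\section{The strategy with local tolerances}\label{sec:loc}
The second algorithm of \cite{GZ} replaces $b$ in the prediction steps of node
$i$ by a tolerance $b^i$ computed offline. The rule used to compute it plays no
role in stability.

\begin{coro}
Assume \textbf{A1}--\textbf{A4}, where \textbf{A1} refers to the tolerance $b$ of
the least favorable model. Theorem \ref{main} remains true if the nodes use
arbitrary fixed tolerances $b^i\geq0$.
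\end{coro}
\begin{IEEEproof}
The tolerances of the nodes enter the argument only through (\ref{sand}), which
holds with $\bar b=\max_ib^i$. Proposition \ref{prop:noise} does not involve
them.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Under the assumptions of \cite{GZ}, stability of the robust event-triggered
filter follows from one deterministic estimate, Proposition \ref{prop:bounds}.
For the centralized filter, this estimate bounds the least favorable noise on
every horizon. For the network, it gives a scalar recursion for the largest
weighted error. The asymptotic theory of the least favorable model and the
spectral theory of the consensus matrix are not needed.

\appendix
The first lemma is a form of the Cauchy--Schwarz inequality. Its case $J_k=I$ is
the fusion inequality used in \cite{BC,BCS}.

\begin{lemm}\label{lem:cs}
Let $S_k\geq0$ and $\Omega\geq\sum_kJ_k\tp S_kJ_k$, where the sum is finite. If
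$\Omega z=\sum_kJ_k\tp S_kz_k$, then $\|z\|^2_\Omega\leq\sum_k\|z_k\|^2_{S_k}$.
\end{lemm}
\begin{IEEEproof}
We have
\[
\|z\|_\Omega^2=\sum_k(J_kz)\tp S_kz_k
\leq\Big(\sum_k\|J_kz\|^2_{S_k}\Big)^{1/2}\Big(\sum_k\|z_k\|^2_{S_k}\Big)^{1/2},
\]
and the first factor on the right is at most $\|z\|_\Omega$.
\end{IEEEproof}

The second lemma is the eigenvalue argument of \cite[Lemma A.1]{GZ}, see also
\cite[Proposition 1]{BCGS}, with an explicit constant.

\begin{lemm}\label{lem:theta}
Let $P>0$, $\theta=\theta(P,b)$ and $\Psi=P^{-1}-\theta I$. Then
$\Psi\leq P^{-1}\leq\lambda_b\Psi$, and hence $\theta I\leq(\lambda_b-1)\Psi$.
\end{lemm}
\begin{IEEEproof}
The first inequality holds because $\theta\geq0$. For $\mu>0$ we have
$\log\mu\leq2(\sqrt\mu-1)$, that is, $(\sqrt\mu-1)^2\leq\mu-1-\log\mu$. Summing
over the eigenvalues $\mu$ of the matrix $X$ in (\ref{theta}) gives
$\sum(\sqrt\mu-1)^2\leq2b$, so $X\leq\lambda_bI$. Thus
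$I\leq\lambda_b(I-\theta P)$, and it remains to multiply by $P^{-1/2}$ on the
left and on the right.
\end{IEEEproof}

\end{document}
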